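# A Short Convergence Proof for Zeroth-Order Optimization with Projected Gradient-Aligned Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

P-GAP (Mi et al., 2025) is a zeroth-order method that searches in the leading singular subspaces of a periodically refreshed gradient estimate. Its convergence theorem asserts an $O(q/T)$ bound on the average squared gradient norm, where $q$ is the subspace dimension. We prove this theorem from two lemmas, with a hidden constant that depends only on the smoothness, the initial gap, the refresh period and the number of parameters. A quadratic example shows that none of these four dependences can be removed, so the dimension-free reading of the theorem is false. The proof compares the leading singular pair of the gradient estimate with that of a coupled Gaussian matrix. It needs no Davis–Kahan theorem, matrix concentration or Lipschitz Hessian.

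## 1 Introduction

Zeroth-order (ZO) methods fine-tune language models from loss values alone, which saves the memory used by backpropagation (Malladi et al., 2023). Their variance grows with the number $d$ of perturbed parameters. P-GAP (Mi et al., 2025) therefore perturbs only a $q$-dimensional subspace. Every $k$ steps it recomputes this subspace from the rank-$r$ singular value decomposition (SVD) of an average of $w$ random probes.

Theorem 1 of Mi et al. concerns an $L$-smooth objective with initial gap $\Delta=f(x_0)-f^\star$. It takes step size $\eta=1/[L(q+2)]$, perturbation scale $\varepsilon\le(q^3T)^{-1/2}$ and $w\ge48(d+2)\sigma^2/\sigma_{\min}^2$ probes. Here $\sigma^2$ bounds the mini-batch variance and $\sigma_{\min}$ is the $r$-th singular value of the gradient. The conclusion is

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{16(q+4)L\Delta}{qT}+O(q/T),\tag{1}
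$$

with the hidden constant left unspecified.

Their argument runs through ten lemmas and relies on the subspace containing most of the gradient at every step. That property is not established. Their Lemma 9 omits the directional variance computed in their Lemma 8. Their Lemma 10 disregards the singular values after the $r$-th, and its estimate at a refresh point is then used throughout the window. This leaves two questions.

**Q1: *Is there a short proof of (1) that does not require the subspace to be accurate?***

**Q2: *Which parameters must the hidden constant depend on?***

Our contributions answer both.

- We prove (1) under the original step size, perturbation scale and probe count, with an explicit constant depending on $L,\Delta,k,d$ (Theorem 1). No assumption is made on the quality of the subspace.
- We show that (1) fails if the constant is independent of any one of $L,\Delta,k,d$, however many probes are used. For $q=1$ and $k\le d$, our leading term is optimal up to an absolute factor (Proposition 1).
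- The analysis of Mi et al. uses Gaussian perturbations inside the subspace. We also cover the aligned perturbations of their pseudocode (Corollary 1).

## 2 Preliminaries

**Notations.** A vector $x\in\mathbb R^d$ consists of $\ell$ layer matrices $x^{(i)}\in\mathbb R^{m_i\times n_i}$. We fix $1\le r\le\min_i\min(m_i,n_i)$ and put $q=\ell r^2$ and $D=\max_i m_in_i$, so that $q,D\le d$. Norms and inner products of matrices are Frobenius. We write $\nabla_t=\nabla f(x_t)$, $y_+=\max(y,0)$ and

$$
\rho_h(x,u)=\frac{h(x+\varepsilon u)-h(x-\varepsilon u)}{2\varepsilon}.
$$

**The P-GAP iteration.** We use the setting of Appendix A.2 of Mi et al. At each refresh time $\tau=0,k,2k,\dots$, the method draws independent probes $u_j\sim\mathcal N(0,I_d)$ and mini-batches $\xi_j$, and forms

$$
G=\frac1w\sum_{j=1}^w\rho_{f_{\xi_j}}(x_\tau,u_j)\,u_j.\tag{2}
$$

Let $U_i,V_i$ contain $r$ leading left and right singular vectors of $G^{(i)}$. The map $(Z_i)_i\mapsto(U_iZ_iV_i^\top)_i$ is an isometry $P:\mathbb R^q\to\mathbb R^d$. For $\tau\le t<\tau+k$, the method sets $P_t=P$ and

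$$
x_{t+1}=x_t-\eta g_t,\qquad g_t=\rho_f(x_t,P_tz_t)\,P_tz_t,\qquad z_t\sim\mathcal N(0,I_q).\tag{3}
$$

As in their analysis, the updates evaluate $f$ itself, and mini-batch noise enters through the probes.

**Assumptions.** The function $f$ is bounded below by $f^\star$. Both $f$ and the $f_\xi$ are $L$-smooth, with $\mathbb E\nabla f_\xi=\nabla f$ and $\mathbb E\|\nabla f_\xi-\nabla f\|^2\le\sigma^2$. Mi et al. use all of these (see their Section A.2.1 and Lemma 8). A singular value is at most the Frobenius norm, so their condition on $w$ implies

$$
w\,\|\nabla f(x_\tau)\|^2\ge48\,d\,\sigma^2\quad\text{at every refresh.}\tag{4}
$$

We need only (4). The number $w$ may be fixed or may depend on the past. For $\sigma>0$, either condition forces $w$ to be large when the gradient is small. If the probes evaluate $f$ itself, we may take $\sigma=0$, and every $w\ge1$ is allowed.

**Elementary facts.** For an $L$-smooth $h$, the first-order Taylor bound gives

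$$
|\rho_h(x,u)-\langle\nabla h(x),u\rangle|\le\tfrac12L\varepsilon\|u\|^2.\tag{5}
$$

For $z\sim\mathcal N(0,I_n)$ and fixed $b$,

$$
\mathbb E\big[\langle b,z\rangle^2\|z\|^2\big]=(n+2)\|b\|^2,\qquad \mathbb E\|z\|^4\le(n+2)^2,\qquad \mathbb E\|z\|^6\le(n+2)^3.\tag{6}
$$

A *leading direction* of a matrix $A$ is $\phi\psi^\top$, where $(\phi,\psi)$ is a leading singular pair. It maximizes $\langle X,A\rangle$ over rank-one matrices $X$ of norm one.

The leading direction $Y$ of a standard Gaussian $m\times n$ matrix is almost surely unique. By orthogonal invariance, it is distributed as $\phi\psi^\top$ for independent uniform unit vectors $\phi,\psi$. Thus, for fixed $A$, the variable $\langle Y,A\rangle$ is symmetric and

$$
\mathbb E\langle Y,A\rangle^2=\frac{\|A\|^2}{mn},\qquad \mathbb E\langle Y,A\rangle^4\le\frac{9\|A\|^4}{(mn)^2}.\tag{7}
$$

To see this, use $\mathbb E\langle\phi,b\rangle^2=\|b\|^2/m$ and $\mathbb E\langle\phi,b\rangle^4=3\|b\|^4/[m(m+2)]$ with $b=A\psi$. Then apply the same formulas to $\psi$ and the rows of $A$, bounding the cross terms of $\|A\psi\|^4$ by Cauchy–Schwarz.

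## 3 Methodology

This section describes the argument. Complete statements and proofs are in the Appendix.

### 3.1 Comparison with a Random Direction

The usual descent calculation controls the projected gradients $P_t^\top\nabla_t$ for any sequence of subspaces. To control the full gradient, it suffices that a fresh subspace captures some fixed fraction of it in expectation. By (7), even one random rank-one direction per layer captures a fraction $1/D$. We show that the SVD is at most a constant factor worse, up to the finite-difference error.

The tool is a one-line inequality. If $X$ and $Y$ are leading directions of $A$ and $A'$, then $\langle X-Y,A\rangle\ge0\ge\langle X-Y,A'\rangle$, so

$$
\langle X-Y,\;A-A'\rangle\ge0.\tag{8}
$$

By resampling one coordinate of each probe, we write $wG$ as an isotropic Gaussian term, plus a multiple of the gradient, plus an error. When the multiple is positive, (8) says that the leading direction of $G$ correlates with the gradient at least as well as that of the Gaussian term, up to the error. No spectral gap is involved.

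### 3.2 From Refresh Points to All Iterates

We use this comparison only at refresh times. Within a window, smoothness bounds the change in the gradient by the lengths of the steps. The descent calculation already controls those lengths, so nothing needs to be proved about an outdated subspace.

## 4 Related Work

**Zeroth-order descent in subspaces.** Our Lemma 2 is the standard Gaussian descent calculation of Nesterov and Spokoiny (2017) and Ghadimi and Lan (2013), restricted to a subspace. The layerwise isometry $P$ comes from Yu et al. (2025), and aligned perturbations come from Ma and Huang (2025). Park et al. (2025) bound convergence through the alignment of the subspace with the Hessian. Tong and Chen (2026) learn subspaces from function values and analyze their full method under an assumed tracking-error bound. We know of no proof of (1) besides the argument offered by Mi et al.

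**Periodically refreshed subspaces.** The closest analysis is that of He et al. (2025) for the first-order method GaLore. They observe that a reused projection can miss the current gradient entirely. They prove convergence with exact or large-batch gradients and give a counterexample under general noise. Our handling of a window follows their idea of comparing with the gradient at the last refresh; see also Ghosh et al. (2026).

Our Lemma 1 addresses a different difficulty, since the estimate (2) may be dominated by the randomness of the probes. Its two ingredients are classical. Inequality (8) is the monotonicity of the subdifferential of a convex function (Rockafellar, 1970), here the spectral norm. The resampling is Gaussian conditioning, used for example by Bayati and Montanari (2011). Our contribution is to combine them for the probe estimate.

## 5 Conclusion

The $1/T$ rate of P-GAP follows from a descent estimate and a comparison with a random rank-one direction. Its constant necessarily depends on the number of parameters. A dimension-free explanation of the reported speedups would therefore need assumptions beyond those of the theorem.

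## A Appendix

### A.1 Dependence on the Parameter Dimension

**Proposition 1 (Lower bounds).** *Take one $n\times n$ layer, with $n$ a multiple of $2r$. Let $f(x)=\frac L2\|x\|^2$ and $x_0=\sqrt{2\Delta/(Ln)}\,I_n$.*

**(A)** *For any probes and any perturbations within the subspaces, $\|\nabla_t\|^2\ge L\Delta$ for all $t\le kn/(2r)$. During this time the $r$-th singular value of $\nabla_t$ is at least $\sqrt{2L\Delta/n}$.*

**(B)** *If $r=w=1$ and the probes evaluate $f$, then $\mathbb E\|\nabla_t\|^2\ge L\Delta$ for all $t\le kd/2$.*

*Proof.* **(A)** The updates in one window share a column space of dimension $r$, so $x_t-x_0$ has rank at most $r\lceil t/k\rceil\le n/2$. Hence $x_t$ agrees with $x_0$ on a subspace of dimension at least $n/2$. It follows that $\nabla_t=Lx_t$ has at least $n/2\ge r$ singular values of size at least $\sqrt{2L\Delta/n}$.

**(B)** If $x_\tau\ne0$, then $G$ is almost surely a nonzero multiple of the single probe. The subspace is then spanned by the leading direction $Y$ of that probe, which is independent of $x_\tau$. Thus $\|x_t\|^2\ge\|x_\tau\|^2-\langle Y,x_\tau\rangle^2$ for $\tau\le t\le\tau+k$, and this is trivially true if $x_\tau=0$. By (7) and induction over windows,

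$$
\mathbb E\|x_t\|^2\ge(1-1/d)^{d/2}\|x_0\|^2\ge\tfrac12\|x_0\|^2=\Delta/L.\qquad\square
$$

*Remark.* Write the last term of (1) as $Mq/T$. Example (A) meets all the hypotheses of (1) for every sufficiently large $w$, and the first term of (1) is at most $80L\Delta/T$. Taking $T=kn/(2r)\ge160$ forces

$$
M\ge\frac{kL\Delta\sqrt d}{4r^3}.
$$

So $M$ must depend on each of $L,\Delta,k,d$. Example (B) gives the lower bound $kdL\Delta/(2T)$ at $T=kd/2$. This matches the leading term of Theorem 1 below when $q=1$ and $k\le d$.

### A.2 Convergence Analysis

#### A.2.1 The probe phase

**Lemma 1 (Gradient captured at a refresh).** *Fix $x$, put $a=\nabla f(x)$, and suppose $w\|a\|^2\ge48d\sigma^2$. The isometry $P$ obtained from (2) at $x$ satisfies*

$$
\|a\|^2\le C_0D\Big(\mathbb E\|P^\top a\|^2+L^2\varepsilon^2(d+2)^3\Big),
$$

*where $C_0$ is an absolute constant.*

*Proof.* **Step 1 (Resample one coordinate of each probe).** Write $c_j=\nabla f_{\xi_j}(x)=a+b_j$, and choose unit vectors $\hat c_j$ with $c_j=\|c_j\|\hat c_j$. Draw $v_1,\dots,v_w\sim\mathcal N(0,I_d)$ and $s\sim\mathcal N(0,I_w)$, independently of each other and of the batches. Put

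$$
s'_j=\langle v_j,\hat c_j\rangle,\qquad u_j=v_j+(s_j-s_j')\hat c_j,\qquad\theta_j=s_j(s_j-s'_j).
$$

Given the batches, the $u_j$ are independent standard Gaussians, so we may use them as the probes. The vector $s'$ is standard Gaussian, and $s$, $s'$ and the batches are mutually independent. Since $\langle c_j,u_j\rangle=\|c_j\|s_j$, (5) gives

$$
wG=H+\Theta a+B+F,
$$

where

$$
H=\sum_j\|c_j\|s_jv_j,\qquad\Theta=\sum_j\theta_j,\qquad B=\sum_j\theta_jb_j,\qquad\|F\|\le\frac{L\varepsilon}2\sum_j\|u_j\|^3.
$$

Given $s$ and the batches, $H$ is a nonnegative multiple of a standard Gaussian vector $N$. (Take $N=v_1$ if all its coefficients vanish.) Also $\Theta=R(R-Z)$, where $R=\|s\|$ and $Z=\langle s,s'\rangle/R$. The variable $Z$ is standard normal and independent of $s$.

**Step 2 (Compare the leading directions).** Let $X_i$ be the leading direction of $G^{(i)}$ selected by the SVD. Let $Y_i$ be the leading direction of $N^{(i)}$, which is also a leading direction of $H^{(i)}$. On the event

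$$
\mathcal E=\{R\ge\sqrt w+3,\ Z\le3\}
$$

we have $R-Z\ge\sqrt w$ and $\Theta\ge w$. On this event, (8) and $\|X_i-Y_i\|\le2$ give

$$
\langle Y_i,a^{(i)}\rangle_+\le|\langle X_i,a^{(i)}\rangle|+2\|B^{(i)}+F^{(i)}\|/\Theta.
$$

The $X_i$, each placed in its own layer, are orthonormal vectors in the range of $P$. Taking Euclidean norms over $i$, we obtain on $\mathcal E$

$$
y:=\Big(\sum_i\langle Y_i,a^{(i)}\rangle_+^2\Big)^{1/2}\le\|P^\top a\|+\frac{2\|B\|}{\Theta}+\frac{2\|F\|}w.\tag{9}
$$

**Step 3 (Take second moments).** Let $\kappa_w=\Pr(R\ge\sqrt w+3)$ and

$$
\alpha^2=\sum_i\frac{\|a^{(i)}\|^2}{m_in_i}\ge\frac{\|a\|^2}D.
$$

By symmetry and (7), $\mathbb E[y^2\mid s]=\alpha^2/2$. By Cauchy–Schwarz in each layer and (7), $\mathbb E[y^2\mathbf 1_{Z>3}\mid s]\le3\alpha^2\sqrt{\Pr(Z>3)}$. Since $\Pr(Z>3)<24^{-2}$,

$$
\mathbb E[y^2\mathbf 1_{\mathcal E}]\ge\tfrac38\kappa_w\alpha^2.
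$$

For the noise term, put $\hat s=s/R$ and $s''=s'-Z\hat s$. Then

$$
\frac{\theta_j}\Theta=\hat s_j^2-\frac{\hat s_js''_j}{R-Z}.
$$

Given $(s,Z)$, each $s_j''$ is centered with variance at most one. The vector $\hat s$ is uniform on the sphere and independent of $(R,Z)$, with $\mathbb E\sum_j\hat s_j^4=3/(w+2)$. The $b_j$ are independent, centered and independent of $(s,s')$. Therefore, on $\mathcal E$,

$$
\mathbb E\Big[\frac{\|B\|^2}{\Theta^2}\,\Big|\,R,Z\Big]\le\sigma^2\Big(\frac3{w+2}+\frac1{(R-Z)^2}\Big)\le\frac{4\sigma^2}w\le\frac{\|a\|^2}{12d}\le\frac{\alpha^2}{12}.
$$

Multiply (9) by $\mathbf 1_{\mathcal E}$ and take $L^2$ norms. Using $\Pr(\mathcal E)\le\kappa_w$, and (6) for $F$, we get

$$
\Big(\sqrt{3/8}-\sqrt{1/3}\Big)\sqrt{\kappa_w}\,\alpha\le\big(\mathbb E\|P^\top a\|^2\big)^{1/2}+L\varepsilon(d+2)^{3/2}.
$$

The bracket on the left exceeds $1/30$. Each $\kappa_w$ is positive, and $R-\sqrt w$ converges in law to $\mathcal N(0,1/2)$ by the central limit theorem. Hence $\kappa=\inf_w\kappa_w>0$. Squaring proves the lemma with $C_0=1800/\kappa$, a large constant that we have not optimized. $\square$

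#### A.2.2 Descent within the subspace

**Lemma 2 (Projected gradients).** *Let $\eta=1/[L(q+2)]$, $p_t=\|P_t^\top\nabla_t\|$ and $\beta=L\varepsilon(q+2)/2$. Then*

$$
\mathbb E\|g_t\|^2\le(q+2)\,\mathbb E(p_t+\beta)^2,\qquad\sum_{t<T}\mathbb Ep_t^2\le4(q+2)L\Delta+18T\beta^2.
$$

*Proof.* Let $\mathbb E_t$ denote expectation over $z_t$. By (5), $g_t=(\gamma+e)P_tz_t$ with $\gamma=\langle P_t^\top\nabla_t,z_t\rangle$ and $|e|\le\frac12L\varepsilon\|z_t\|^2$. Cauchy–Schwarz, the triangle inequality in $L^2$ and (6) give

$$
\mathbb E_t\langle\nabla_t,g_t\rangle\ge p_t^2-p_t\beta,\qquad\mathbb E_t\|g_t\|^2\le(q+2)(p_t+\beta)^2.\tag{10}
$$

By smoothness and $2p_t\beta\le p_t^2/4+4\beta^2$,

$$
f(x_t)-\mathbb E_tf(x_{t+1})\ge\eta\Big(p_t^2-p_t\beta-\tfrac12(p_t+\beta)^2\Big)\ge\eta\Big(\tfrac14p_t^2-\tfrac92\beta^2\Big).
$$

Take expectations and sum over $t$. The left side sums to at most $\Delta$. $\square$

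#### A.2.3 The global rate

**Theorem 1 (Convergence of P-GAP).** *Under the assumptions of Section 2, including (4), run (2)–(3) with $\eta=1/[L(q+2)]$. Put $K=k(qD+k)$. There is an absolute constant $C$ such that, for all $T\ge1$ and $\varepsilon>0$,*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le C\Big(\frac{KL\Delta}T+(qK+Dd^3)L^2\varepsilon^2\Big).\tag{11}
$$

*If $\varepsilon\le(q^3T)^{-1/2}$, the right side is at most $Mq/T$, where*

$$
M=C\big(k(d+k)(L\Delta+L^2)+d^4L^2\big).
$$

*In particular, (1) holds.*

*Proof.* Let $\tau=k\lfloor t/k\rfloor$ be the last refresh time. By smoothness and Cauchy–Schwarz,

$$
\|\nabla_t\|^2\le2\|\nabla_\tau\|^2+2kL^2\eta^2\sum_{\tau\le t'<t}\|g_{t'}\|^2.
$$

Bound the first term by Lemma 1, applied conditionally on the history before the refresh. Bound the second by the first inequality of Lemma 2. When we sum over $t<T$, each index $\tau$ or $t'$ occurs at most $k$ times. With $S=\sum_{t<T}\mathbb Ep_t^2$, this gives

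$$
\sum_{t<T}\mathbb E\|\nabla_t\|^2\le2C_0D\big(kS+TL^2\varepsilon^2(d+2)^3\big)+\frac{4k^2}{q+2}\big(S+T\beta^2\big).
$$

Inserting the bound on $S$ from Lemma 2 yields (11). The second claim follows from $K\le qk(d+k)$ and $D\le d$. $\square$

*Remark.* Suppose one assumes the property used by Mi et al., namely $\|(I-P_tP_t^\top)\nabla_t\|\le\frac12\|\nabla_t\|$ at every step. Then $p_t^2\ge\frac34\|\nabla_t\|^2$. For $\varepsilon\le(q^3T)^{-1/2}$, Lemma 2 alone gives the dimension-free bound

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla_t\|^2\le\frac{16(q+2)L\Delta}{3T}+\frac{54L^2}{qT}.
$$

By Proposition 1, this property does not follow from the hypotheses of (1).

### A.3 The Algorithm with Aligned Perturbations

Algorithm 3 of Mi et al. modifies $z_t$. In each layer, it replaces the coordinate along the matrix of retained singular values by $\pm\sqrt{\delta_t}$, with an independent fair sign. We omit its numerical safeguard $10^{-12}$ and leave a layer unchanged if that matrix is zero. Some restriction on $\delta_t$ is necessary, since for $r=1$ and $\delta_t=0$ the aligned perturbation vanishes.

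**Corollary 1 (Aligned perturbations).** *Fix $\delta_0\in(0,1]$. With aligned perturbations and $\delta_t\in[\delta_0,2]$, the bound $Mq/T$ of Theorem 1 holds for some $M$ depending only on $L,\Delta,k,d,\delta_0$.*

*Proof.* Lemma 1 does not involve $z_t$, so only Lemma 2 changes. Condition on everything drawn before $z_t$. In a suitable orthonormal basis, the coordinates $\zeta_h$ of $z_t$ are independent, and each is standard normal or $\pm\sqrt{\delta_t}$. Their even moments are at most those of $\mathcal N(0,2)$, and

$$
\mathbb E_t\big[\zeta_h^2\|z_t\|^2\big]=\mathbb E_t\zeta_h^2\;\mathbb E_t\|z_t\|^2+\operatorname{Var}(\zeta_h^2)\le(2q+2)\,\mathbb E_t\zeta_h^2.
$$

With $\gamma$ as in Lemma 2, put $\tilde p_t^2=\mathbb E_t\gamma^2\ge\delta_0p_t^2$ and $\tilde\beta=3\beta$. Cross terms vanish by symmetry, so $\mathbb E_t[\gamma^2\|z_t\|^2]\le(2q+2)\tilde p_t^2$. Also $\mathbb E_t\|z_t\|^4\le4(q+2)^2$ and $\mathbb E_t\|z_t\|^6\le8(q+2)^3$. Thus (10) becomes

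$$
\mathbb E_t\langle\nabla_t,g_t\rangle\ge\tilde p_t^2-\tilde p_t\tilde\beta,\qquad\mathbb E_t\|g_t\|^2\le(2q+2)(\tilde p_t+\tilde\beta)^2.
$$

Smoothness now gives

$$
f(x_t)-\mathbb E_tf(x_{t+1})\ge\eta\Big(\frac{\tilde p_t^2}{q+2}-3\tilde p_t\tilde\beta-\tilde\beta^2\Big)\ge\eta\Big(\frac{\tilde p_t^2}{2(q+2)}-5(q+2)\tilde\beta^2\Big).
$$

Hence $\sum_{t<T}\mathbb E\tilde p_t^2\le2(q+2)^2(L\Delta+5T\tilde\beta^2)$. Since $T\varepsilon^2\le q^{-3}$ and $q\le d$, both $\sum_{t<T}\mathbb Ep_t^2$ and $\sum_{t<T}\mathbb E\|g_t\|^2$ are bounded in terms of $L,\Delta,d,\delta_0$. The proof of Theorem 1 uses Lemma 2 only to bound these two sums. $\square$
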